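# The Constant-Stepsize Inertial Extragradient Algorithm Converges for Lipschitz Accretive Equations in $L_p$, $1<p<2$, with Applications in Fixed-Point Problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** In a Hilbert space, the extragradient method solves monotone Lipschitz equations with a stepsize that does not tend to zero. The classical proof breaks down in $L_p$ for $1<p<2$, because the norm is not 2-uniformly smooth. We prove that the method converges nevertheless. Let $F$ be an $L$-Lipschitz accretive operator that is defined on all of $L_p$ and has a zero. For every constant stepsize $\xi\le\lambda_p/L$, where $\lambda_p>0$ depends only on $p$, the iterates converge weakly to a zero and the residuals are square summable. The smallest residual after $n$ steps is therefore $O(n^{-1/2})$, with dimension-free constants. Inertial terms are allowed if the tails of the sum of their norms are $p$-summable. The proof smooths the whole trajectory at every scale and uses a maximal inequality in the iteration index. As an application, we approximate fixed points of Lipschitz pseudocontractions of $L_p$ without strictness, compactness or weak continuity assumptions.

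**Keywords:** extragradient method; accretive operator; $L_p$ spaces; pseudocontraction; weak convergence; fixed point problems

## 1. Introduction

Let $E=L_p(\Omega)$ be the real Lebesgue space over an arbitrary measure space, with $1<p<2$. Write $\langle f,g\rangle=\int fg$ and $\varphi(t)=|t|^{p-1}\operatorname{sgn}t$. An operator $F:E\to E$ is *accretive* if $\langle\varphi(x-y),Fx-Fy\rangle\ge0$ for all $x,y\in E$. For a Lipschitz accretive operator we study the problem

$$\text{Find }\wp\in E\text{ such that }F\wp=0. \tag{1}$$

A mapping $T$ is a *pseudocontraction* if $I-T$ is accretive. Thus (1) is also the fixed point problem for Lipschitz pseudocontractions.

The Mann iteration can fail for such mappings, even in a Hilbert space [1]. Two-step methods repair this. Ishikawa [2] used vanishing stepsizes on compact convex sets, and Korpelevich [3] used a constant stepsize:

$$v_n=u_n-\xi Fu_n,\qquad u_{n+1}=u_n-\xi Fv_n. \tag{2}$$

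Building on [4], Wairojjana, ur Rehman, De la Sen and Pakkaranang [5] added inertia, relaxation and adaptive stepsizes bounded away from zero. For $F=I-T$ on the whole space their method reads

$$\begin{cases}\varrho_n=u_n+\theta_n(u_n-u_{n-1}),\\ v_n=\varrho_n-\xi_nF\varrho_n,\\ u_{n+1}=\varrho_n-\beta_n\xi_nFv_n.\end{cases}$$

Their Corollary 1 applies it to weakly continuous strict pseudocontractions in Hilbert spaces.

Outside Hilbert spaces, the closest results either strengthen the assumption or change the method. Aoyama, Iiduka and Takahashi [6] and Zhou [7] treat inverse-strongly accretive operators and strict pseudocontractions; see also [8]. They need a 2-uniformly smooth norm, which excludes $L_p$ for $p<2$. Chidume [9] and Chidume and Zegeye [10] treat general Lipschitz pseudocontractions, but use an anchor and vanishing parameters. The method of [10] is

$$u_{n+1}=u_n-\xi_n\big(Fu_n+\alpha_n(u_n-u_1)\big),\qquad \alpha_n\to0,\quad \xi_n/\alpha_n\to0.$$

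One can also view (2) as an inexact resolvent iteration. The convergence theorem of [11] for inexact iterations needs summable errors, however, and these are not available here. We know of no earlier convergence theorem for (2) in $L_p$, $1<p<2$, under accretivity and Lipschitz continuity alone.

The obstruction is a mismatch of exponents. One step of (2) decreases $\|u_n-\wp\|^p$ by a term that may be as small as a multiple of $\|u_{n+1}-u_n\|^2$. It also creates an error that may be as large as $\|u_{n+1}-v_n\|^p$. Since $p<2$, no fixed stepsize makes the first bound dominate the second as the increments tend to zero.

In this article, we prove that (2) converges weakly whenever (1) has a solution, $F$ is $L$-Lipschitz on all of $E$, and $\xi L\le\lambda_p$. We also recover the Hilbert space estimate up to a constant:

$$\sup_n\|u_n-\wp\|^2+\xi^2\sum_{n=0}^\infty\|Fu_n\|^2\le C_p\|u_0-\wp\|^2 .$$

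The theorem covers the inertial term of [4,5] under condition (6) below. The main new ingredients are a localization inequality for accretive operators (Lemma 5) and a bound on the second differences of an inexact trajectory (Lemma 7).

Several tools are borrowed. We write the extragradient step as an inexact proximal step, following Solodov and Svaiter [12]. Shifted power functions and the change of shift come from work on the $p$-Laplacian [13,14]. Our smoothing functional is a discrete $K$-functional [15], and the identification of the weak limit adapts an argument of Reich [16].

Section 2 collects elementary facts, and Section 3 presents the algorithm and its analysis. Section 4 treats fixed point problems, Section 5 gives two examples, and Section 6 concludes.

## 2. Preliminaries

The notation $a\lesssim b$ means $a\le Cb$ with $C$ depending only on $p$, and $a\asymp b$ means $a\lesssim b\lesssim a$. Any further dependence is shown by a subscript. For a sequence, $\Delta a_n=a_{n+1}-a_n$. Put

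$$\sigma=\frac{2-p}{2},\qquad r=p+\sigma=2-\sigma,\qquad \mathcal D=\{2^{-k}:k\ge1\}.$$

For real $a,t$, define

$$\Psi(a,t)=(|a|+|t|)^{p-2}t^2,\qquad \Theta(a,t)=(|a|+|t|)^{p-r}|t|^r,$$

with value $0$ when $t=0$. These functions act pointwise on elements of $E$.

For $0<\gamma<1$, let $\psi_\gamma(t)=|t|^\gamma\operatorname{sgn}t$, so that $\varphi=\psi_{p-1}$. We use the standard inequalities (see [13])

$$|\psi_\gamma(a+t)-\psi_\gamma(a)|\le C_\gamma(|a|+|t|)^{\gamma-1}|t|, \tag{3}$$

$$D(a,t):=\tfrac1p\big(|a+t|^p-|a|^p\big)-\varphi(a)t\asymp\Psi(a,t). \tag{4}$$

**Lemma 1.** *Let $\Phi$ denote $\Psi$ or $\Theta$, and let $\delta>0$.*

(i) *$\Phi(a,t)$ is nonincreasing in $|a|$ and nondecreasing in $|t|$, and $\Psi\le\Theta\le|t|^p$. For $0\le s\le1$,*
$$s^2\Phi(a,t)\le\Phi(a,st)\le s^p\Phi(a,t).$$
*Hence $\Phi(a,t+t')\lesssim\Phi(a,t)+\Phi(a,t')$. If $|t|\ge\delta|a|$, then $|t|^p\le C_\delta\Phi(a,t)$.*

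(ii) *$\Phi(a,a-b)\asymp\Phi(b,a-b)$, and $\Phi(b,t)\le\delta\,\Phi(a,a-b)+C_\delta\Phi(a,t)$.*

(iii) *We have*
$$\sum_{\tau\in\mathcal D}\tau^\sigma\Psi(\tau a,t)\lesssim\Theta(a,t)\lesssim\sum_{\tau\in\mathcal D}\tau^\sigma|t|^p\,\mathbf 1_{\{|t|>\tau|a|\}}.$$

**Proof.** Part (i) follows from the definitions.

The first assertion of (ii) holds because $|a|+|a-b|\asymp|b|+|a-b|$. For the second, fix a small $s>0$. If $|t|\le s|a-b|$, then $\Phi(b,t)\lesssim s^p\Phi(a,a-b)$. Otherwise $|a|+|t|\le(1+1/s)(|b|+|t|)$, so $\Phi(b,t)\le C_s\Phi(a,t)$.

For (iii), assume $t\ne0$ and let $s=\min\{1,|t|/|a|\}$. Then $\Theta(a,t)\asymp s^\sigma|t|^p$. The terms of the first sum are at most $\tau^\sigma|t|^p$ for $\tau\le s$, and at most $\tau^{-\sigma}s^{2\sigma}|t|^p$ for $\tau>s$. Summing the two geometric series gives the first inequality. For the second, keep the term with $s/2\le\tau<s$. $\square$

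**Lemma 2** (Hardy–Littlewood [17]). *For a finite real sequence $(U_n)$, let $m_n=\max_{k\ne n}|U_k-U_n|/|k-n|$. Then $\sum m_n^r\lesssim\sum|\Delta U_n|^r$.*

**Lemma 3** (Browder [18]). *Let $J$ be a nonexpansive self-mapping of a uniformly convex Banach space. If $x_n\rightharpoonup x$ and $\|x_n-Jx_n\|\to0$, then $Jx=x$.*

We impose the following conditions:

(F1) $F:E\to E$ is accretive;

(F2) $\|Fx-Fy\|\le L\|x-y\|$ for all $x,y\in E$, where $L>0$;

(F3) $F^{-1}(0)\ne\emptyset$.

For a stepsize $\xi>0$, put $A=\xi F$ and $\lambda=\xi L$. We always assume $\lambda\le1/2$. The resolvent $J=(I+A)^{-1}$ is defined on $E$ by the contraction principle, and it is nonexpansive by (F1). Finally, write

$$[P,Q]:=\langle\varphi(P-Q),AP-AQ\rangle\ge0,\qquad P,Q\in E. \tag{5}$$

## 3. An Inertial Extragradient Algorithm for Problem (1) and Its Convergence

**Algorithm 1** (Constant-stepsize inertial extragradient algorithm)

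**Initialization:** Take $u_{-1},u_0\in E$, $\xi>0$, $\theta\in[0,1)$ and $\rho_n\ge0$ with

$$\Gamma:=\Big(\sum_{n=0}^\infty\Big(\sum_{k\ge n}\rho_k\Big)^p\Big)^{1/p}<\infty. \tag{6}$$

**Step 1:** Select $\theta_n\in[0,\theta]$ with $\theta_n\|u_n-u_{n-1}\|\le\rho_n$, and set $\varrho_n=u_n+\theta_n(u_n-u_{n-1})$.

**Step 2:** Set $v_n=\varrho_n-\xi F\varrho_n$ and $u_{n+1}=\varrho_n-\xi Fv_n$. Increase $n$ by one and repeat.

Condition (6) holds if $\rho_n=O(n^{-2})$, as in the experiments of [5]. The choice $\rho_n=0$ gives (2).

We first absorb the inertia. Put

$$x_n=u_n+\sum_{k\ge n}(\varrho_k-u_k),\qquad y_n=v_n.$$

Then

$$x_{n+1}=x_n-Ay_n,\qquad y_n=x_n-Ax_n+\eta_n,\qquad \sum_n\|\eta_n\|^p\le(2\Gamma)^p, \tag{7}$$

where $\eta_n=(\varrho_n-x_n)-(A\varrho_n-Ax_n)$. Define

$$V_n=\Delta x_n=-Ay_n,\qquad e_n=x_{n+1}-y_n,\qquad \omega_n=|e_n|+|e_{n+1}|+|\Delta V_n|.$$

Note that $y_n=J(x_n-e_n)$.

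**Lemma 4.** *Let $P,Q,u,d\in E$ and $G=AP-AQ$. If $P-Q=u-d-G$, then*

$$\|u-G\|^p+p[P,Q]+c\int\Psi(u,G)\le\|u\|^p+C\int\Psi(u,d),$$

*where $c,C>0$ depend only on $p$.*

**Proof.** With $u'=P-Q$, we have pointwise

$$\tfrac1p\big(|u-G|^p-|u|^p\big)=-\varphi(u')G+D(u',d)-D(u',d+G).$$

By (4) and Lemma 1(ii), $D(u',d+G)\asymp\Psi(u,d+G)$ and

$$D(u',d)\le\tfrac12D(u',d+G)+C\Psi(u,d).$$

Now use $\Psi(u,G)\lesssim\Psi(u,d+G)+\Psi(u,d)$ and integrate. $\square$

The next lemma shows that the Lipschitz estimate can be restricted to any measurable set, at the cost of the term (5). It fails for $p=2$, as a rotation of the plane through a right angle shows.

**Lemma 5.** *For all $P,Q\in E$ and every measurable $B\subset\Omega$,*

$$\|\mathbf 1_B(AP-AQ)\|^p\lesssim\lambda^p\|\mathbf 1_B(P-Q)\|^p+\lambda^{p-1}[P,Q].$$

**Proof.** Put $u=P-Q$ and $G=AP-AQ$, and fix $g\in E$. The vectors

$$H_\delta=\frac1\delta\int_0^1\big(A(Q+tu+\delta g)-A(Q+tu)\big)\,dt$$

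have norm at most $\lambda\|g\|$. Let $H$ be their weak limit along a sequence $\delta\downarrow0$.

For $s\ne0$, the points $Q+(t+\delta/s)u+\delta g$ and $Q+tu$ differ by $(\delta/s)(u+sg)$. Apply (5) to them and integrate over $t\in[0,1]$. This gives $\langle\varphi(u+sg),G_\delta+sH_\delta\rangle\ge0$, where

$$G_\delta=\frac s\delta\Big(\int_1^{1+\delta/s}-\int_0^{\delta/s}\Big)A(Q+tu+\delta g)\,dt\longrightarrow G.$$

Hence $\langle\varphi(u+sg),G+sH\rangle\ge0$. Adding twice the case $s=1$ to the case $s=-2$, we obtain

$$0\le3[P,Q]+2\langle\varphi(u+g)-\varphi(u),G+H\rangle+\langle\varphi(u-2g)-\varphi(u),G-2H\rangle.$$

Take $g=-(\gamma/\lambda)\mathbf 1_BG$ with $0<\gamma<1$, and put $a=\|\mathbf 1_BG\|$. Then $\|H\|\le\gamma a$, and the last two integrands vanish outside $B$. By (3), $|\varphi(u+t)-\varphi(u)-\varphi(t)|\lesssim|u|^{p-1}$. Therefore

$$\Big(\frac\gamma\lambda\Big)^{p-1}\big(2-2^{p-1}-(2+2^p)\gamma\big)a^p\le3[P,Q]+C\|\mathbf 1_Bu\|^{p-1}a.$$

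Since $p<2$, we can fix $\gamma$ so that the bracket is positive. Young's inequality finishes the proof. $\square$

We shall smooth the trajectory separately at each point of $\Omega$, using the following scalar problem.

**Lemma 6.** *Let $w>0$, let $x_0,\dots,x_N$ be real, and put $x_{-1}=z_{-1}=0$. Let $(z_0,\dots,z_N)$ minimize*

$$\sum_{k=0}^N\big(w|z_k-z_{k-1}|^p+|x_k-z_k|^p\big). \tag{8}$$

*Put $s_k=\varphi(\Delta x_k)$ for $-1\le k<N$, and $s_N=0$. Suppose that $0\le n<N$ and $|s_k-s_n|\le\Lambda|k-n|$ for all $k$. Then $|x_i-z_i|^{p-1}\le w\Lambda$ for $i=n,n+1$.*

**Proof.** Put $g_k=\varphi(\Delta z_k)$ for $k<N$, and $g_N=0$. The optimality conditions are

$$\varphi(z_i-x_i)=w(g_i-g_{i-1}),\qquad 0\le i\le N.$$

Let $H=(w\Lambda)^{1/(p-1)}$ and $\beta_k=s_n+\Lambda(k-n)$. Define $b_{-1},\dots,b_N$ by $b_n=x_n+H$ and $\varphi(\Delta b_k)=\beta_k$. We have $\beta_k\ge s_k$ for $k\ge n$ and $\beta_k\le s_k$ for $k\le n$. Thus $b_k\ge x_k+H$ for all $k$, with equality at $n$ and $n+1$.

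Suppose that $z-b$ has a positive maximum at $i$. Then $i\ge0$, $g_{i-1}\ge\beta_{i-1}$ and $g_i\le\beta_i$. For $i=N$, the last inequality holds because $\beta_N\ge s_N=0$. It follows that $\varphi(z_i-x_i)\le w\Lambda$, so $z_i\le x_i+H\le b_i$, a contradiction.

Hence $z_i-x_i\le H$ for $i=n,n+1$. Changing signs gives the lower bound. $\square$

Until Theorem 1, we translate the space so that $A0=0$. Fix $N\ge2$ and define

$$\mathcal W=\|x_0\|^p+\|V_0\|^p+\|V_N\|^p+\sum_{n=0}^{N}\int\Theta(V_n,e_n)+\sum_{n=0}^{N-1}\int\Theta(V_n,\Delta V_n).$$

We have

$$\sum_{n<N}\int\Theta(V_n,\omega_n)\lesssim\mathcal W,\qquad \sum_{n<N}[y_{n+1},y_n]\lesssim\mathcal W,\qquad \|V_{N-1}\|^p\lesssim\mathcal W. \tag{9}$$

The first bound follows from Lemma 1(i),(ii). For the second, apply Lemma 4 with $(P,Q,u,d)=(y_{n+1},y_n,V_n,\Delta e_n)$. Here $u-G=V_{n+1}$, so the sum telescopes. The third follows from $|V_{N-1}|^p\lesssim|V_N|^p+\Theta(V_{N-1},\Delta V_{N-1})$.

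**Lemma 7.** *For every $\epsilon>0$ there is $\lambda(p,\epsilon)>0$ such that, if $\lambda\le\lambda(p,\epsilon)$, then*

$$\sum_{n<N}\int\Theta(V_n,\Delta V_n)\le\epsilon\,\mathcal W.$$

**Proof.** *Step 1: a maximal function.* Put $U_k=\psi_{p/r}(V_k)$ for $0\le k<N$, together with $U_{-1}=\psi_{p/r}(x_0)$ and $U_N=0$. By (3), $|\Delta U_k|^r\lesssim\Theta(V_k,\Delta V_k)$ for $0\le k\le N-2$. The two end terms are controlled by $|x_0|^p+|V_0|^p$ and $|V_{N-1}|^p$. Hence the functions $m_n$ of Lemma 2 satisfy $\sum\int m_n^r\lesssim\mathcal W$.

For $0\le n<N$, define

$$t_n=\min\Big\{1,\ \frac{m_n}{|U_n|}+\frac{\omega_n}{|V_n|}\Big\},\qquad \mu_n=t_n^\sigma\big(t_n|V_n|+\omega_n\big)^p,$$

with $t_n=1$ where $V_n=0$. Since $U_N=0$, we have $t_n>0$.

Where $\omega_n<|V_n|$, we have $\omega_n\le t_n|V_n|$, and so $\mu_n\lesssim t_n^r|V_n|^p\lesssim m_n^r+\Theta(V_n,\omega_n)$. Elsewhere $\mu_n\lesssim\omega_n^p\lesssim\Theta(V_n,\omega_n)$. Thus

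$$\sum_{n<N}\int\mu_n\lesssim\mathcal W. \tag{10}$$

*Step 2: smoothing.* Fix $\tau\in\mathcal D$ and put $w=\tau^{p-2}$. At each point of $\Omega$, let $(z_n)$ minimize (8). The minimizer is unique, depends continuously on the data, and is bounded by $\max_k|x_k|$. Hence $z_n\in E$. Put $h_n=x_n-z_n$.

In Lemma 6 we have $s_k=\psi_\gamma(U_k)$ with $\gamma=(p-1)r/p<1$. Where $t_n<1$, inequality (3) gives

$$|s_k-s_n|\lesssim|U_n|^{\gamma-1}|U_k-U_n|\le t_n|V_n|^{p-1}|k-n|.$$

Consequently, for a constant $C_0$ depending only on $p$,

$$|h_n|,\ |h_{n+1}|\le C_0(t_n/\tau)^{1/(p-1)}\,\tau|V_n|\qquad\text{on }\{t_n<1\}. \tag{11}$$

Fix $c_0\in(0,1)$ with $C_0c_0^{1/(p-1)}\le1/4$. Then $|\Delta z_n|\ge|V_n|/2$ on $\{t_n\le c_0\tau\}$.

*Step 3: moving the smoothed trajectory.* Put $d_0=d_N=0$ and

$$d_n=e_n\mathbf 1_{\{t_{n-1}\le c_0\tau,\ t_n\le c_0\tau\}},\qquad 0<n<N.$$

Let $P_{-1}=z_{-1}^+=0$, and define

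$$P_n=J(z_n-d_n),\qquad z_n^+=z_n-AP_n,\qquad S_n=Ay_n-AP_n,\qquad R_n=AP_{n+1}-AP_n.$$

Apply Lemma 4 to the following quadruples $(P,Q,u,d)$:

- $(y_n,P_n,h_n,e_n-d_n)$ for $0\le n\le N$, with weight $1$;
- $(P_{n+1},P_n,\Delta z_n,\Delta d_n)$ for $0\le n<N$, with weight $w$;
- $(P_0,0,z_0,0)$, with weight $w$.

The corresponding vectors $u-G$ are $x_{n+1}-z_n^+$, $\Delta z_n^+$ and $z_0^+$. Adding the inequalities gives

$$\mathcal K^++c\,\mathcal L_\tau\le\mathcal K+C\,\mathcal G_\tau, \tag{12}$$

where $\mathcal K$ is the integral of the minimum of (8), and

$$\begin{aligned}
\mathcal K^+&=\sum_{n=0}^N\big(w\|z_n^+-z_{n-1}^+\|^p+\|x_{n+1}-z_n^+\|^p\big),\\
\mathcal L_\tau&=\sum_{n=0}^N[y_n,P_n]+w\sum_{n=0}^{N-1}\int\Psi(\Delta z_n,R_n),\\
\mathcal G_\tau&=\sum_{n=0}^N\|e_n-d_n\|^p+w\sum_{n=0}^{N-1}\int\Psi(\Delta z_n,\Delta d_n).
\end{aligned}$$

The shifted sequence $(0,z_0^+,\dots,z_{N-1}^+)$ is a competitor in (8). Therefore $\mathcal K\le\|x_0\|^p+\mathcal K^+$, and (12) yields $\mathcal L_\tau\lesssim\|x_0\|^p+\mathcal G_\tau$.

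Where $\Delta d_n\ne0$, we have $t_n\le c_0\tau$. There $|\Delta d_n|\le\omega_n\le t_n|V_n|$ and $|\Delta z_n|\ge|V_n|/2$. Thus

$$\mathcal G_\tau\lesssim\|e_0\|^p+\|e_N\|^p+\sum_{n<N}\int\Big(\omega_n^p\mathbf 1_{\{t_n>c_0\tau\}}+\tau^{p-2}t_n^2|V_n|^p\mathbf 1_{\{t_n\le c_0\tau\}}\Big).$$

The first two terms are $\lesssim\mathcal W$, because $|e_i|^p\lesssim|V_i|^p+\Theta(V_i,e_i)$. Multiply by $\tau^\sigma$ and sum over $\mathcal D$. Since $\sigma+p-2=-\sigma$, the two geometric series in the integrand are bounded by multiples of $t_n^\sigma\omega_n^p$ and $t_n^r|V_n|^p$. Both of these are at most $\mu_n$, so

$$\sum_{\tau\in\mathcal D}\tau^\sigma\mathcal L_\tau\lesssim\mathcal W. \tag{13}$$

*Step 4: small values of $t_n$.* Let $\delta\in(0,1)$ and $K\ge2$. Choose $\tau_K\in\mathcal D$ with $K\tau_K\le1/2$ and $C_0K^{1/(p-1)}\tau_K\le1$. For $\tau\in\mathcal D$ with $\tau\le\tau_K$, consider

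$$B=B_{n,\tau}=\{K\tau/2<t_n\le K\tau\},\qquad a=t_n|V_n|.$$

On $B$, the definition of $t_n$ and (11) give

$$\omega_n\le a,\qquad |h_n|,|h_{n+1}|\le C_Ka,\qquad |\Delta z_n|\le3|V_n|.$$

Since $-\Delta V_n=S_{n+1}+R_n-S_n$ and $|\Delta V_n|\le a$, we have on $B$

$$|\Delta V_n|\le|S_n|+|S_{n+1}|+b,\qquad b:=\min\{|R_n|,a\}. \tag{14}$$

For $i=n,n+1$, we have $|y_i-P_i|\le|h_i|+|e_i|+|S_i|$. Apply Lemma 5 to $(y_i,P_i)$. For $\lambda$ small in terms of $p$, the term $\lambda^p\|\mathbf 1_BS_i\|^p$ can be absorbed on the left, which gives

$$\|\mathbf 1_BS_i\|^p\lesssim C_K\lambda^p\int_Ba^p+\lambda^{p-1}[y_i,P_i]. \tag{15}$$

On $B$ we also have $\Psi(\Delta z_n,R_n)\ge(4|V_n|)^{p-2}b^2$. Hence

$$b^p\le\delta^pa^p+(\delta a)^{p-2}b^2\lesssim\delta^pa^p+(\delta K)^{p-2}\,w\,\Psi(\Delta z_n,R_n). \tag{16}$$

Finally, on $B$,

$$\Theta(V_n,\Delta V_n)\le(K\tau)^\sigma|\Delta V_n|^p,\qquad (K\tau)^\sigma a^p\lesssim\mu_n.$$

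For fixed $n$, the sets $B_{n,\tau}$ partition $\{t_n\le K\tau_K\}$. Combine (14)–(16), sum over $n$ and $\tau$, and use (10) and (13). This gives

$$\sum_{n<N}\int_{\{t_n\le K\tau_K\}}\Theta(V_n,\Delta V_n)\lesssim\big(\delta^p+\delta^{p-2}K^{-\sigma}+C_K\lambda^{p-1}\big)\mathcal W. \tag{17}$$

*Step 5: large values of $t_n$.* On $B_n=\{t_n>K\tau_K\}$ we have $|\Delta y_n|^p\le(|V_n|+\omega_n)^p\le C_K\mu_n$. Lemma 5 for $(y_{n+1},y_n)$, together with (9) and (10), gives

$$\sum_{n<N}\int_{B_n}\Theta(V_n,\Delta V_n)\le\sum_{n<N}\|\mathbf 1_{B_n}\Delta V_n\|^p\le C_K\lambda^{p-1}\mathcal W. \tag{18}$$

Add (17) and (18). Choose $\delta$ small, then $K$ large, and then $\lambda$ small. $\square$

It remains to compare the errors $e_n$ with the second differences. By (7),

$$e_{n+1}=\Delta V_n+f_n-\eta_{n+1},\qquad f_n:=Ax_{n+1}-Ay_n. \tag{19}$$

Condition (F2) gives $\|f_n\|\le\lambda\|e_n\|$. We need a version of this bound with the weight contained in $\Theta$.

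**Lemma 8.** *If $\lambda$ is sufficiently small in terms of $p$, then*

$$\sum_{n=1}^{N-1}\int\Theta(V_n,f_n)\lesssim\lambda^{p-1}\mathcal W.$$

**Proof.** For $X,Y\in E$, put $\ell(X,Y)=\|X-Y\|^p-\|JX-JY\|^p\ge0$. By (4) and Lemma 1(ii),

$$\ell(X,Y)\asymp[JX,JY]+\int\Psi(X-Y,AJX-AJY). \tag{20}$$

Let $\tau\in\mathcal D$ and $M=(1-\tau)X+\tau Y$. Convexity gives

$$\|JX-JY\|^p\le\tau^{1-p}\|JX-JM\|^p+(1-\tau)^{1-p}\|JM-JY\|^p,$$

and equality holds if $J$ is omitted. Subtracting, we obtain

$$\ell(X,M)\le\tau^{p-1}\ell(X,Y)\le\ell(X,Y). \tag{21}$$

Put $Y_n=x_n-e_n$, so that $JY_n=y_n$, and let $\ell_n=\ell(Y_n,Y_{n+1})$. We have $|\Delta Y_n-V_n|\le\omega_n$ and $|\Delta Y_{n-1}-V_n|\le\omega_{n-1}$. Thus (9), (20) and Lemma 1 give $\sum_{n<N}\ell_n\lesssim\mathcal W$.

Fix $1\le n<N$ and $\tau\in\mathcal D$. Define

$$Q_\pm=J\big((1-\tau)Y_n+\tau Y_{n\pm1}\big),\qquad u_\pm=\pm(Q_\pm-y_n),\qquad G_\pm=\pm(AQ_\pm-Ay_n).$$

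Then $u_+=\tau\Delta Y_n-G_+$ and $u_-=\tau\Delta Y_{n-1}-G_-$. Put

$$\chi=\omega_{n-1}+\omega_n+|f_n|+|G_+|+|G_-|,$$

$$Z=\ell_{n-1}+\ell_n+\int\Psi\big(\tau V_n,\ \omega_{n-1}+\omega_n+|f_n|\big).$$

By (20), (21) and Lemma 1(i),(ii),

$$[Q_+,y_n]+[y_n,Q_-]+\int\Psi(\tau V_n,\chi)\lesssim Z. \tag{22}$$

Now replace the middle point $y_n$ by $x_{n+1}=y_n+e_n$:

$$\begin{aligned}
[Q_+,x_{n+1}]+[x_{n+1},Q_-]={}&[Q_+,y_n]+[y_n,Q_-]+\langle\varphi(u_+-e_n)-\varphi(u_+),G_+\rangle\\
&+\langle\varphi(u_-+e_n)-\varphi(u_-),G_-\rangle\\
&+\langle\varphi(u_-+e_n)-\varphi(u_+-e_n),f_n\rangle.
\end{aligned}$$

Every argument of $\varphi$ here lies within $2\chi$ of $\tau V_n$. By (3), each of the last three integrands is $\lesssim\Psi(\tau V_n,\chi)$ in absolute value. Both terms on the left are nonnegative, so $[x_{n+1},Q_-]\lesssim Z$.

Let $B=\{|f_n|>\tau|V_n|\}$. On $B$, both $|u_-|$ and $|u_-+e_n|$ are at most $3\chi$, and $\chi^p\lesssim\Psi(\tau V_n,\chi)$. Apply Lemma 5 to $(x_{n+1},Q_-)$ and to $(y_n,Q_-)$. With (22), this gives

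$$\|\mathbf 1_Bf_n\|^p\lesssim\|\mathbf 1_B(G_-+f_n)\|^p+\|\mathbf 1_BG_-\|^p\lesssim\lambda^{p-1}Z.$$

Multiply by $\tau^\sigma$, and sum over $\tau$ and $n$. Lemma 1 and (9) yield

$$\sum_{n=1}^{N-1}\int\Theta(V_n,f_n)\lesssim\lambda^{p-1}\Big(\mathcal W+\sum_{n=1}^{N-1}\int\Theta(V_n,f_n)\Big).$$

The last sum is finite, so it can be absorbed when $\lambda$ is small. $\square$

**Theorem 1.** *For each $p\in(1,2)$ there are constants $\lambda_p,C_p>0$, depending only on $p$, with the following property. Suppose that $F$ satisfies* (F1)–(F3) *on $E=L_p(\Omega)$, that $0<\xi\le\lambda_p/L$, and that* (6) *holds. Then the sequences $\{u_n\}$, $\{\varrho_n\}$ and $\{v_n\}$ of Algorithm 1 converge weakly to the same zero of $F$. Moreover, for every $\wp\in F^{-1}(0)$,*

$$\sup_{n\ge0}\|u_n-\wp\|^2+\xi^2\sum_{n=0}^\infty\|Fu_n\|^2\le C_p\big(\|u_0-\wp\|+\Gamma\big)^2. \tag{23}$$

*In particular, $\|Fu_n\|\to0$ and*

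$$\min_{0\le k\le n}\|Fu_k\|\le\frac{\sqrt{C_p}\,(\|u_0-\wp\|+\Gamma)}{\xi\sqrt{n+1}}. \tag{24}$$

**Proof.** *The estimate.* Translate so that $\wp=0$, and put $R=\|u_0\|+\Gamma$. By (7), the norms of $x_0,x_1,V_0,e_0,e_1$ are $\lesssim R$, and $\|V_N\|\le\lambda(2\|x_N\|+\|\eta_N\|)$. By (19) and Lemma 1,

$$\Theta(V_{n+1},e_{n+1})\lesssim\Theta(V_n,\Delta V_n)+\Theta(V_n,f_n)+|\eta_{n+1}|^p.$$

Lemmas 7 and 8 therefore give

$$\mathcal W\lesssim R^p+\lambda^p\|x_N\|^p+(\epsilon+\lambda^{p-1})\mathcal W.$$

Fix $\epsilon$ small and then take $\lambda$ small, both in terms of $p$ only. Since $\mathcal W$ is finite,

$$\mathcal W\lesssim R^p+\lambda^p\|x_N\|^p. \tag{25}$$

Lemma 4 with $(P,Q,u,d)=(y_n,0,x_n,e_n)$ gives

$$\|x_{n+1}\|^p+c\int\Psi(x_n,V_n)\le\|x_n\|^p+C\int\Psi(x_n,e_n). \tag{26}$$

For $0<\delta<1$, separating the cases $|e_n|\le\delta|V_n|$ and $|e_n|>\delta|V_n|$ shows that

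$$\Psi(x_n,e_n)\le\delta^p\Psi(x_n,V_n)+C_\delta\Theta(V_n,e_n). \tag{27}$$

Fix $\delta$ with $C\delta^p\le c/2$ and sum (26). By (25),

$$\|x_N\|^p+\sum_{n<N}\int\Psi(x_n,V_n)\lesssim\mathcal W\lesssim R^p+\lambda^p\|x_N\|^p.$$

A final decrease of $\lambda_p$ absorbs the last term. Since $N$ is arbitrary, another use of (27) gives

$$\sup_n\|x_n\|^p+\sum_{n=0}^\infty\int\big(\Psi(x_n,V_n)+\Psi(x_n,e_n)\big)\lesssim R^p. \tag{28}$$

By Hölder's inequality,

$$\|V_n\|^2\le\big(\|x_n\|+\|V_n\|\big)^{2-p}\int\Psi(x_n,V_n),$$

so $\sum\|V_n\|^2\lesssim R^2$. From (7), $\|Ax_n\|\le2\|V_n\|+\|\eta_n\|$. Also $\|u_n-x_n\|\le\sum_{k\ge n}\rho_k$. Since the $\ell_2$ norm is at most the $\ell_p$ norm, (23) follows, and it implies (24).

*Weak convergence.* We have $\|x_n-Jx_n\|\le\|Ax_n\|\to0$. By Lemma 3, every weak cluster point of the bounded sequence $\{x_n\}$ is a zero of $F$. Take two such points, and translate so that they are $0$ and $q$. Applying (28) at both zeros gives

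$$\gamma_m:=\sum_{n\ge m}\int\big(\Psi(x_n,e_n)+\Psi(x_n-q,e_n)\big)\longrightarrow0.$$

In particular, $\lim\|x_n\|$ exists, by (26).

Fix $s\in(0,1)$ and $m$. Define a new sequence by $z_m=sx_m$ and

$$P_n=J(z_n-d_n),\qquad z_{n+1}=z_n-AP_n,\qquad n\ge m,$$

where $d_n=e_n$ on the set $\{|x_n-z_n|<\min(|z_n|,|z_n-q|)\}$ and $d_n=0$ elsewhere. On this set, $|z_n|\ge|x_n|/2$ and $|z_n-q|\ge|x_n-q|/2$. Outside it, $|x_n-z_n|\ge\frac12\min(|x_n|,|x_n-q|)$.

Apply Lemma 4 to the quadruples

$$(P_n,0,z_n,d_n),\qquad (y_n,P_n,x_n-z_n,e_n-d_n),\qquad (P_n,q,z_n-q,d_n).$$

In each case the error term is bounded by a multiple of the $n$-th term of $\gamma_m$. Hence, for $n\ge m$,

$$\begin{aligned}
\|z_n\|^p&\le s^p\|x_m\|^p+C\gamma_m,\\
\|x_n-z_n\|^p&\le(1-s)^p\|x_m\|^p+C\gamma_m,\\
\|z_n-q\|^p&\le\|sx_m-q\|^p+C\gamma_m.
\end{aligned}$$

The first two inequalities, the convergence of $\|x_n\|$ and uniform convexity imply that $\sup_{n\ge m}\|z_n-sx_n\|\to0$ as $m\to\infty$. The third then gives

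$$\limsup_n\|sx_n-q\|\le\liminf_m\|sx_m-q\|.$$

Thus $\|sx_n-q\|$ converges for every $s\in(0,1)$. By (4),

$$\Big|\frac{\|sx_n-q\|^p-\|q\|^p}{ps}+\langle\varphi(q),x_n\rangle\Big|\lesssim s^{p-1}\|x_n\|^p.$$

Letting $s\downarrow0$ shows that $\langle\varphi(q),x_n\rangle$ converges. Both $0$ and $\|q\|^p$ are cluster values of this sequence, so $q=0$.

Hence $\{x_n\}$ converges weakly. The differences $u_n-x_n$, $\varrho_n-x_n$ and $v_n-x_n$ tend to zero in norm, which completes the proof. $\square$

**Remark 1.** *The conclusions of Theorem 1, with $\Gamma=0$, also hold for Popov's method* [19],

$$y_n=x_n-Ay_{n-1},\qquad x_{n+1}=x_n-Ay_n,\qquad y_{-1}=x_0.$$

*Indeed, Lemma 7 uses only the relation $x_{n+1}=x_n-Ay_n$. Here $e_{n+1}=\Delta V_n$, so Lemma 8 is not needed. The bound $\|V_N\|\le\lambda(\|x_N\|+\|V_{N-1}\|)$ and* (9) *give* (25). *The rest of the proof is unchanged, using $\|Ax_n\|\le\|V_n\|+\lambda\|V_{n-1}\|$ for $n\ge1$.*

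## 4. Applications to Fixed Point Problems

Let $j(x)=\|x\|^{2-p}\varphi(x)$ be the normalized duality mapping of $E$. A mapping $T:E\to E$ is called

(i) a *pseudocontraction* if $\langle j(x-y),Tx-Ty\rangle\le\|x-y\|^2$ for all $x,y$;

(ii) a *$\kappa$-strict pseudocontraction* [20], where $0\le\kappa<1$, if for all $x,y$
$$\langle j(x-y),Tx-Ty\rangle\le\|x-y\|^2-\frac{1-\kappa}2\|(x-Tx)-(y-Ty)\|^2.$$

For $F=I-T$, Step 2 of Algorithm 1 becomes

$$v_n=(1-\xi)\varrho_n+\xi T\varrho_n,\qquad u_{n+1}=\varrho_n-\xi(v_n-Tv_n). \tag{29}$$

**Corollary 1.** *Let $1<p<2$, and let $T:E\to E$ have a fixed point. Assume* (6) *and one of the following:*

(a) *$T$ is an $L_T$-Lipschitz pseudocontraction and $0<\xi\le\lambda_p/(1+L_T)$;*

(b) *$T$ is a $\kappa$-strict pseudocontraction and $0<\xi\le\lambda_p(1-\kappa)/2$.*

*Then the sequence $\{u_n\}$ given by* (29) *converges weakly to a fixed point of $T$, and $\sum\|u_n-Tu_n\|^2<\infty$. If $T$ also maps bounded sets to relatively compact sets, the convergence is strong.*

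**Proof.** The operator $F=I-T$ is accretive. It is $(1+L_T)$-Lipschitz in case (a). In case (b),

$$\tfrac{1-\kappa}2\|Fx-Fy\|^2\le\|x-y\|\,\|Fx-Fy\|,$$

so $F$ is $2/(1-\kappa)$-Lipschitz. Theorem 1 applies in both cases. Under the last assumption, $\{Tu_n\}$ is relatively compact. Since $u_n-Tu_n\to0$, so is $\{u_n\}$, and its weak convergence is therefore strong. $\square$

## 5. Examples

The first example shows that Theorem 1 covers operators that are neither inverse-strongly accretive nor reducible to a nonexpansive forward step.

**Example 1.** In $\ell_p^2$, write $x=\alpha(1,1)+\beta(1,-1)$ and define

$$Fx=-(p-1)\beta\,(1,1)+(\alpha+M\beta)(1,-1).$$

Then $\langle\varphi(x),Fx\rangle=q_0+Mq_1$, where

$$\begin{aligned}
q_0&=\alpha\big(\varphi(\alpha+\beta)-\varphi(\alpha-\beta)\big)-(p-1)\beta\big(\varphi(\alpha+\beta)+\varphi(\alpha-\beta)\big),\\
q_1&=\beta\big(\varphi(\alpha+\beta)-\varphi(\alpha-\beta)\big).
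\end{aligned}$$

On the circle $\alpha^2+\beta^2=1$ we have $q_1\gtrsim\beta^2$. Taylor expansion at $\beta=0$ gives $|q_0|\lesssim\beta^2$. Thus $F$ is accretive for large $M$.

At $x=(1,1)$ we have $Fx=(1,-1)\ne0$ and $\langle\varphi(x),Fx\rangle=0$. Hence $I-F$ is not a strict pseudocontraction. Moreover, $\|x-\xi Fx\|>\|x\|$ for every $\xi>0$, so $I-\xi F$ is never nonexpansive.

The second example shows that the exponent in (24) cannot be improved for this algorithm.

**Example 2.** On $\ell_p^m$, let $F=I-S$, where $S$ is the cyclic shift. This operator is accretive and 2-Lipschitz. Take $\rho_n=0$ and $u_0=(\cos(2\pi k/m))_{k=1}^m$. With $\zeta=\xi(1-e^{2\pi i/m})$,

$$u_n(k)=\operatorname{Re}\big((1-\zeta+\zeta^2)^ne^{2\pi ik/m}\big).$$

We have $|1-\zeta+\zeta^2|\ge1-\operatorname{Re}\zeta-|\zeta|^2\ge1-C/m^2$. For $m\ge3$ and complex $a$, the vector $(\operatorname{Re}(ae^{2\pi ik/m}))_k$ has norm $\asymp|a|m^{1/p}$. Hence, for large $m$,

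$$\min_{0\le n\le m^2}\|Fu_n\|\gtrsim\|u_0\|/m.$$

## 6. Conclusions

For $1<p<2$, the extragradient method with a sufficiently small constant stepsize converges weakly for every solvable Lipschitz accretive equation defined on all of $L_p$. Its residuals satisfy the Hilbert space estimate up to a factor depending only on $p$, and no anchor or vanishing stepsize is needed.

The proof uses the pointwise structure of $L_p$ and the values of $F$ on the whole space. It does not cover constrained problems, $p>2$, or the relaxation and adaptive stepsize of [5]. We have not computed $\lambda_p$. Its best value, and a rate for the last iterate, are left open.
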